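# Stronger relaxations with worst-case guarantees for a multi-echelon capacitated location–distribution problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower bounds for the location–distribution problem of Gendron and Semet, in which vehicles and product batches are paid for in whole units. The strongest relaxation in their hierarchy is a simple plant location problem (SPLP). If every customer fills at least a fraction $1/k$ of a vehicle or batch, the optimal value can be $k$ times this bound. We extend the hierarchy with four bounds that dominate it. The first comes from two SPLPs of the original size and has worst-case ratio $O(\log k)$. The second keeps only the depot variables integer and has ratio at most $2+\ln k$. The third has ratio exactly 2, independently of $k$. The fourth has ratio exactly $3/2$. It is a mixed-integer program of polynomial size whose number of integer variables grows only logarithmically with the number of customers, and it is solvable in polynomial time for any fixed number of satellites. Unless P = NP, no polynomial-time bound has a ratio below $3/2$, even with two satellites. We also show that the second ratio (to first order, unless P = NP) and the third are optimal within natural classes of relaxations.

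*Keywords:* Multi-echelon location–distribution problem; Relaxations; Worst-case analysis; Simple plant location problem

## 1. Introduction

Gendron and Semet [1] model a fast delivery system in which products travel from hubs to depots, then to satellites, and finally to customers. Each customer is served by one satellite, and each satellite is supplied by one depot. Besides depot fixed costs and delivery costs, the firm pays for whole numbers of *modules*: medium-size vehicles at the depots, small-size vehicles on the depot–satellite arcs, and product batches at the satellites.

The main result of [1] (Proposition 11) orders the optimal values of an arc-based model, a path-based model, their linear programming (LP) and binary relaxations, and an SPLP:

$$\begin{aligned}Z(M_{\rm path})=Z(M_{\rm arc})&\ge Z(BIN(M_{\rm arc}))=Z(BIN(M_{\rm path}))=Z(M_{\rm splp})\\&\ge Z(LP(M_{\rm splp}))\ge Z(LP(M_{\rm path}))\ge Z(LP(M_{\rm arc})).\end{aligned}\tag{1}$$

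The first inequality accounts for most of the gap observed in [1], where $Z(M_{\rm splp})$ lies about 10–17% below the best known solutions. In the worst case the ratio between its two sides is unbounded, because all the relaxations in (1) pay for fractions of modules.

We insert four bounds into this inequality and prove a worst-case ratio for each, with no metric assumption on the costs. The principal one has ratio $3/2$. It keeps the module variables integer, lets customers be split between satellites, and restricts the splitting by means of a short certificate. Every solution of this relaxation can be rounded in two ways so that each capacity constraint remains satisfied in at least one of them. For every fixed number of at least two satellites, this shows that the best polynomial-time approximation ratio is exactly $3/2$, unless P = NP. The other three bounds are simpler and stay closer to the models of [1].

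The closest subsequent work concerns the two-level problem with fixed charges in place of modules. Gendron, Khuong and Semet [2] use a Lagrangian relaxation whose subproblem is an SPLP. In [3], they compare models obtained by reformulation and by relaxing the integrality of some variables. We borrow both devices. Zhang [4] gives an approximation algorithm for non-metric two-level location whose ratio is logarithmic in the number of customers. As far as we know, no worst-case ratio has been established for a bound on the problem of [1].

Several of our tools are known. Replacing a modular cost by a fixed plus a linear cost is standard for soft capacities [5]. Sections 4 and 5 use exponential clocks [6] and the tree sampling of Garg, Konjevod and Ravi [7]. Guessing the largest items and then rounding a basic solution goes back to knapsack approximation schemes [8]. Bazgan et al. [9] prove that there exist small approximate Pareto sets that are exact in half of the objectives, and show that the usual approximation oracle does not suffice to compute them. Our rounding lemma is an algorithmic statement of a similar kind for assignment loads. It counts along the diagonals of a grid, as in [9,10]. The certificates, and their construction from Tardos's theorem on 2-intervals [11], appear to be new.

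Section 2 fixes the notation, and Section 3 strengthens the path-based formulation. Sections 4–6 analyze the four bounds. Section 7 shows how far their ratios can be improved. Section 8 collects the results in the main theorem.

## 2. Notation and definitions

We use the notation of [1]. The sets of depots, satellites and customers are $D$, $S$ and $L$, and $m=|S|$. A *path* $(i,j,l)$ consists of a depot–satellite arc $(i,j)$ and a satellite–customer arc $(j,l)$. Every customer lies on some path, and $L_i^D$ is the set of customers reachable from depot $i$. Sums and constraints range over existing arcs and paths. All data are rational.

Customer $l$ requests $n_l>0$ units, of total volume $v_l>0$. A batch holds $Q$ units. Medium-size and small-size vehicles hold volumes $P$ and $R$. The costs are nonnegative: $f_i$ for opening depot $i$, $d_i$ per vehicle supplying it, $e_{ij}$ per vehicle on arc $(i,j)$, $g_j$ per batch at satellite $j$, and $c_{jl}$ for serving $l$ from $j$. The model $M_{\rm path}$ is

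$$\min\ \sum_i f_iY_i+\sum_j g_jU_j+\sum_i d_iT_i+\sum_{i,j}e_{ij}H_{ij}+\sum_{i,j,l}c_{jl}X_{ijl},\tag{2}$$

$$\sum_{i,j}X_{ijl}=1,\quad\forall l,\tag{3}$$

$$\sum_iW_{ij}\le1,\quad\forall j,\tag{4}$$

$$\sum_{j,l}v_lX_{ijl}\le\Big(\sum_{l\in L_i^D}v_l\Big)Y_i,\quad\forall i,\tag{5}$$

$$X_{ijl}\le W_{ij}\le Y_i,\quad\forall i,j,l,\tag{6}$$

$$\sum_{i,l}n_lX_{ijl}\le QU_j,\qquad\sum_{j,l}v_lX_{ijl}\le PT_i,\qquad\sum_lv_lX_{ijl}\le RH_{ij},\quad\forall i,j,\tag{7}$$

with $X,W,Y$ binary and $U,T,H$ nonnegative integers. We write $Z(M)$ for the optimal value of a model $M$, and $Z^*=Z(M_{\rm path})$.

The linearized cost of a path is

$$C_{ijl}=c_{jl}+n_l\frac{g_j}{Q}+v_l\Big(\frac{d_i}{P}+\frac{e_{ij}}{R}\Big).$$

The model $M_{\rm splp}$ is the SPLP with sites $D$, customers $L$, fixed costs $f_i$ and assignment costs $\min_jC_{ijl}$.

We consider four ways of relaxing a model $M$. In $LP(M)$, all variables are continuous. In the *depot relaxation* $DEP(M)$, only $Y$ remains integer. In the *design relaxation* $DES(M)$, only $Y$ and $W$ do. In the *binary relaxation* $BIN(M)$, only $Y$, $W$ and $X$ do.

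**Definition 1.** A lower bound *dominates* another if it is never smaller and is larger on some instance. The *ratio* of a lower bound $B$ on a class of instances is the least $\rho$ such that $Z^*\le\rho B$ throughout the class.

**Definition 2.** For an integer $k\ge2$, an instance has *order* $k$ if $kn_l\ge Q$ and $kv_l\ge\max\{P,R\}$ for all $l\in L$.

Every instance has order $k$ for all sufficiently large $k$.

## 3. Strengthened path-based formulation

Call a feasible solution to $M_{\rm path}$ *proper* if $W_{ij}$ and $Y_i$ equal 1 only on arcs and depots used by some customer. Since costs are nonnegative, some optimal solution is proper. Proper solutions satisfy

$$Y_i\le T_i,\qquad W_{ij}\le H_{ij},\qquad\sum_iW_{ij}\le U_j,\quad\forall i,j,\tag{8}$$

$$\sum_jX_{ijl}\le Y_i,\quad\forall i,l.\tag{9}$$

Constraints (8) are the usual strong linking inequalities of network design, and (9) is familiar from two-level location [2,12]. Adding both to $M_{\rm path}$ gives a model $M_{\rm str}$ with $Z(M_{\rm str})=Z^*$.

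By (7) and (8), every feasible solution to $LP(M_{\rm str})$, of value $z$, satisfies

$$\sum_{i,j,l}C_{ijl}X_{ijl}\le z,\qquad\sum_i(f_i+d_i)Y_i+\sum_{i,j}(g_j+e_{ij})W_{ij}\le z.\tag{10}$$

We first determine the quality of the best bound in (1).

**Proposition 3.** *On instances of order $k$, the ratio of $Z(M_{\rm splp})$ is exactly $k$. It is attained on an instance with $Z(LP(M_{\rm str}))=Z^*$.*

**Proof.** By (1), $Z(M_{\rm splp})=Z(BIN(M_{\rm path}))$. Take an optimal solution to the latter model in which (7) holds with equality. Each nonzero module variable has a value $x\ge1/k$, so $\lceil x\rceil\le kx$. Rounding up gives $Z^*\le kZ(M_{\rm splp})$.

Now consider a single path, with $n_l=v_l=1$, $P=Q=R=k$, $e_{ij}=1$ and all other costs zero. Then $Z(M_{\rm splp})=1/k$, while (3), (6) and (8) give $Z(LP(M_{\rm str}))=Z^*=1$. □

The next lemma restates the exchange argument of [1, Section 6] in the form we need.

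**Lemma 4.** *Give each customer $l$ a path $p(l)$, possibly with several depots supplying one satellite. Then*

$$Z^*\le\sum_{i\text{ used}}(f_i+d_i)+\sum_{j\text{ used}}g_j+\sum_{(i,j)\text{ used}}e_{ij}+\sum_lC_{p(l)}.\tag{11}$$

**Proof.** At each used satellite $j$, choose a used entering arc that minimizes $d_i/P+e_{ij}/R$, and route all customers of $j$ over it. No term of (11) increases, and each satellite now has one depot. Install the required modules and apply $\lceil x\rceil\le1+x$ to every used depot, arc and satellite. □

## 4. Design and depot relaxations

**Proposition 5.** *The ratios of $Z(DES(M_{\rm str}))$ and $Z(BIN(M_{\rm str}))$ are exactly 2.*

**Proof.** Take an optimal solution to $DES(M_{\rm str})$, of value $z$. Give each customer a path of least cost $C_{ijl}$ among those with $X_{ijl}>0$. Every used arc and depot has $W_{ij}=Y_i=1$, so (10) and (11) give $Z^*\le2z$. The binary relaxation is at least as strong.

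For a single path with $v_l=1+\varepsilon$, $0<\varepsilon<1$, $R=e_{ij}=1$ and all other costs zero, both bounds equal $1+\varepsilon$, while $Z^*=2$. □

Solving $M_{\rm splp}$ requires branching only on $Y$. These variables alone suffice for a logarithmic ratio.

**Proposition 6.** *On instances of order $k$, $Z^*\le(2+\ln k)\,Z(DEP(M_{\rm str}))$.*

**Proof.** Take an optimal solution, of value $z$. Each arc $(i,j)$ rings at the times of an independent Poisson process of rate $W_{ij}$. At each ring, it invites each customer $l$ of $j$ independently with probability $X_{ijl}/W_{ij}$. Every customer takes the path of its first invitation.

For a fixed customer $l$, the invitations on its paths are independent Poisson processes of rates $X_{ijl}$, which sum to 1. Hence $l$ takes path $(i,j,l)$ with probability $X_{ijl}$. It does so after time $\ln k$ with probability $X_{ijl}/k$.

A used arc either rings by time $\ln k$ or is taken by some customer later. Therefore

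$$\Pr[(i,j)\text{ used}]\le W_{ij}\ln k+\frac1k\sum_lX_{ijl}\le(1+\ln k)H_{ij},$$

by (7), (8) and $v_l\ge R/k$. In the same way, $n_l\ge Q/k$ gives $\Pr[j\text{ used}]\le(1+\ln k)U_j$. Every used depot has $1=Y_i\le T_i$.

The first three sums in (11) thus have total expectation at most $(1+\ln k)z$. By (10), the last sum has expectation at most $z$. □

## 5. SPLP relaxations of $M_{\rm str}$

A logarithmic ratio can also be obtained by changing only the coefficients of $M_{\rm splp}$. In $DEP(M_{\rm str})$, dualize (4)–(8) with multipliers $\pi\ge0$. Minimizing over $W\in[0,1]$ and $U,T,H\ge0$ contributes a constant, and we consider only multipliers for which it is finite.

The remaining constraints, (3) and (9), involve $X$ only through the sums $\sum_jX_{ijl}$. Each pair $(i,l)$ can therefore use a satellite of least Lagrangian cost. Up to a constant, the subproblem is an SPLP with sites $D$ and customers $L$. A site with negative fixed cost is simply opened. We denote this subproblem, including the constant, by $M_{\rm splp}(\pi)$.

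Let $\pi^0$ equal $g_j/Q$, $d_i/P$ and $e_{ij}/R$ on the three families in (7), and zero elsewhere. Then $M_{\rm splp}(\pi^0)=M_{\rm splp}$. Let $\pi^1$ be optimal multipliers for $LP(M_{\rm str})$, and define

$$Z^+_{\rm splp}=\max\{Z(M_{\rm splp}(\pi^0)),\,Z(M_{\rm splp}(\pi^1))\}.$$

**Proposition 7.** *For every instance,*

$$Z(DEP(M_{\rm str}))\ge Z^+_{\rm splp}\ge Z(LP(M_{\rm str}))\ge Z(LP(M_{\rm splp})).$$

*On instances of order $k$,*

$$Z^*\le\tfrac85\big(1+\ln(k+1)\big)Z(LP(M_{\rm str}))+Z(M_{\rm splp})\le\big(\tfrac{13}5+\tfrac85\ln(k+1)\big)Z^+_{\rm splp}.$$

**Proof.** In the first statement, the outer inequalities are weak Lagrangian duality. The middle one holds because LP duality gives $Z(LP(M_{\rm splp}(\pi^1)))=Z(LP(M_{\rm str}))$.

For the second statement, take an optimal solution to $LP(M_{\rm str})$, of value $z$. Each depot $i$ rings at the times of an independent Poisson process of rate $Y_i$. At each ring, it activates each arc $(i,j)$ independently with probability $W_{ij}/Y_i$. An activated arc invites each of its customers $l$ independently with probability $X_{ijl}/W_{ij}$.

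Put $y=\sum_jX_{ijl}/Y_i$, which is at most 1 by (9). A ring of $i$ invites $l$ with probability at least $1-\exp(-y)\ge5y/8$. The rings that invite $l$ therefore form a Poisson process of rate at least $5/8$. The first of them offers path $(i,j,l)$ with probability at most $\frac85X_{ijl}$.

Stop at time $\tau=\frac85\ln(k+1)$. Each invited customer takes a path offered at its first inviting ring. In expectation, depot $i$ rings $\tau Y_i$ times and arc $(i,j)$ is activated $\tau W_{ij}$ times. By (10), the invited customers contribute at most $(\tau+\frac85)z$ to the expectation of (11).

Each customer remains uninvited with probability at most $1/(k+1)$. In that case it takes its path $(i,j,l)$ in a fixed optimal solution to $M_{\rm splp}$. Apart from $f_i$, this adds to (11) at most

$$d_i+g_j+e_{ij}+C_{ijl}\le(k+1)C_{ijl}.$$

Including the fixed costs of that solution, the uninvited customers contribute at most $Z(M_{\rm splp})$ in expectation. □

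## 6. Certificate-based relaxation

To obtain a ratio below 2, we keep $Y,W,U,T,H$ integer and relax $X$. A customer will be allowed to split between two satellites only if larger customers are available to be moved between them in both directions. Throughout this section,

$$K=55m^3,\qquad N=14mK.$$

For each $a\in\{n,v\}$, number the customers from 1 to $|L|$ by nondecreasing $a_l$. We call this number the *$a$-rank* of $l$, and $a_l$ its *$a$-size*.

**Definition 8.** A *ladder* is a sequence of $2K$ ordered pairs, formed from $4K$ distinct customers, that is monotone in both rankings. That is, in each ranking, either both members of every pair precede both members of the next pair, or both members of every pair follow both members of the next pair.

A *cut* is a half-integer position in one of the two rankings. A set of cuts divides the customers into *cells*: two customers share a cell if no cut lies between them in either ranking.

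**Lemma 9.** *Color some customers red and some others blue. If no ladder has all its first members red and all its second members blue, then there is a set of at most $16K^2$ cuts for which no cell contains both colors.*

**Proof.** Fix two disjoint lines. A *2-interval* is the union of one closed interval on each. Tardos [11] proved that a finite family of 2-intervals with at most $\nu$ pairwise disjoint members can be pierced by $2\nu$ points.

Associate with each red–blue pair the 2-interval spanned by its two $n$-ranks and its two $v$-ranks. Suppose that more than $(2K-1)^2$ of these are pairwise disjoint, and order them along the first line. By the Erdős–Szekeres theorem [13], some $2K$ of them are monotone along the second line. They form a ladder, a contradiction.

Hence at most $8K^2$ points pierce the family, and they can be taken to be integers. Replace each point $p$ by the cuts $p-\frac12$ and $p+\frac12$. Every interval has distinct integer endpoints, so every red–blue pair is separated by a cut. □

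Order the satellites arbitrarily. A *stage* is a triple $(j,j',a)$ with $j<j'$ in $S$ and $a\in\{n,v\}$.

**Definition 10.** A *certificate* specifies:

- at most $3mN$ customers, called *anchors*, each attached to an adjacent satellite;
- for each stage $(j,j',a)$, at most one ladder, a threshold $\theta\in\{0,\dots,|L|\}$, at most $16K^2$ cuts, and a label $j$ or $j'$ for each cell.

An arc $(j,l)$ has three *measures*: $n_l$, $v_l$ and $c_{jl}$. It is *light* if, for each measure, at least $N$ anchors $l'$ are attached to $j$ by arcs $(j,l')$ whose measure is at least as large.

The *admissible* arcs are defined as follows.

- An anchor has only the arc to its satellite.
- In the ladder of stage $(j,j',a)$, first members have only their arc to $j$, and second members have only their arc to $j'$.
- Every other customer $l$ starts with all its light arcs. Each stage $(j,j',a)$ for which $(j,l)$ and $(j',l)$ are both light, and the $a$-rank of $l$ exceeds $\theta$, deletes the one of these two arcs that is not named by the label of the cell of $l$.

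The certificate is *valid* if the following two conditions hold.

(V1) The anchor set and the ladders are pairwise disjoint. Every member of the ladder of stage $(j,j',a)$ has light arcs to both $j$ and $j'$.

(V2) Whenever $(j,l)$ and $(j',l)$ are both admissible and $j<j'$, each stage $(j,j',a)$ has a ladder, and all its members have $a$-size at least $a_l$.

**Lemma 11.** *For every assignment $\sigma$ of customers to adjacent satellites, there is a valid certificate in which all arcs $(\sigma(l),l)$ are admissible.*

**Proof.** For each satellite $j$ and each of the three measures, attach to $j$ the $N$ largest customers in $\sigma^{-1}(j)$, or all of them if there are fewer. Then $(\sigma(l),l)$ is light for every non-anchor $l$.

Process the stages one at a time. The *pool* of stage $(j,j',a)$ consists of the customers $l$ that are neither anchors nor members of earlier ladders, have $\sigma(l)\in\{j,j'\}$, and have light arcs to both $j$ and $j'$. Color such a customer red if $\sigma(l)=j$, and blue otherwise.

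Let $\theta\ge0$ be the least integer such that the pool members of $a$-rank greater than $\theta$ contain no red–blue ladder. Apply Lemma 9 to these members. Label each cell with the satellite of the members it contains, or arbitrarily if it contains none. If $\theta\ge1$, record a red–blue ladder among the pool members of $a$-rank at least $\theta$. One exists by the minimality of $\theta$.

Condition (V1) holds by construction. If $(j,l)$ and $(j',l)$ are both admissible, then at each stage $(j,j',a)$ the $a$-rank of $l$ is at most $\theta$. Hence $\theta\ge1$, a ladder was recorded, and its members have $a$-size at least $a_l$. This proves (V2).

Anchors and ladder members keep the arcs prescribed by $\sigma$. For any other customer $l$, a stage could delete $(\sigma(l),l)$ only if $l$ is in its pool with rank above $\theta$. The label of its cell is then $\sigma(l)$, so the arc is kept. □

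We now prove the rounding lemma. A *fractional assignment* is a vector $x\ge0$ with $\sum_jx_{jl}=1$ for all $l$. Its cost is $c(x)=\sum_{j,l}c_{jl}x_{jl}$. A *load* is a function

$$\lambda_r(x)=\sum_{j\in S_r}\sum_la_lx_{jl},\qquad S_r\subseteq S,\quad a\in\{n,v\},$$

where the choice of $a$ may depend on $r$.

**Lemma 12.** *Let $x$ be a fractional assignment supported on the admissible arcs of a valid certificate. For any family of at most $3m$ loads, there are integer assignments $x^+$ and $x^-$, using only satellites used by $x$, such that*

*(a) $c(x^\pm)\le\frac32c(x)$, and $\lambda_r(x^\pm)\le\frac32\lambda_r(x)$ for every $r$;*

*(b) $\min\{\lambda_r(x^+),\lambda_r(x^-)\}\le\lambda_r(x)$ for every $r$.*

**Proof.** (1) *Construction.* Consider the LP that minimizes $c$ over fractional assignments supported within the support of $x$, with no load larger than in $x$. Replace $x$ by a basic optimal solution; it suffices to prove the lemma for this solution. It has at most $|L|+3m$ positive entries, so at most $3m$ customers are split. Obtain $x^0$ by sending each split customer to any satellite in its support.

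A customer *straddles* load $r$ if its support meets both $S_r$ and $S\setminus S_r$. Let $b_r$ be the largest $a$-size of such a customer, or 0 if there is none. Only straddling customers contribute to $\delta_r=\lambda_r(x^0)-\lambda_r(x)$, so

$$|\delta_r|\le3m\,b_r.\tag{12}$$

If $b_r>0$, take a straddling customer of size $b_r$ and two satellites in its support, exactly one of which is in $S_r$. Select the ladder for these two satellites and for $a$. By (V2), it exists and its members have $a$-size at least $b_r$.

Let $E\le3m$ be the number of distinct ladders selected. In each selected ladder $h$, choose a *window* consisting of the pairs numbered $p_h$ to $q_h$. Here $p_h$ is uniform on $\{1,\dots,K\}$, $q_h$ is uniform on $\{K+1,\dots,2K\}$, and all choices are independent.

Starting from $x^0$, obtain $x^+$ by moving the first members in every window from $j$ to $j'$, where $j<j'$ are the satellites of the ladder. Obtain $x^-$ by moving instead the second members from $j'$ to $j$. By (V1), these moves do not interfere with each other.

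(2) *Proof of (a).* Each of $x^+$ and $x^-$ differs from $x$ on at most $3m+2KE\le N/2$ customers, and all of these end on light arcs. A light arc at $j$ requires anchors at $j$, so $j$ is used by $x$. Moreover, each measure of that arc is at most $1/N$ times the total measure of these anchors, which $x$ assigns entirely to $j$. Hence each of the three totals at $j$ is multiplied by at most $3/2$. Summing over satellites gives (a), for every choice of windows.

(3) *Proof of (b).* If $E=0$, every $\delta_r$ vanishes and there is nothing to prove. Otherwise, fix a load $r$ and its size function $a$. For a selected ladder $h$ with satellites $j<j'$, put

$$\eta_h=\mathbf 1[j'\in S_r]-\mathbf 1[j\in S_r],$$

and let $\mu_h$ be the least $a$-size of its members. Our selection ensures that $\sum_h|\eta_h|\mu_h\ge b_r$.

In each ladder, condition on the end of the window that lies on the side of the smaller $a$-ranks. The other end is uniform on $K$ positions. Number them $1,\dots,K$ in the direction in which the window grows. Let $A_h(t)$ and $A'_h(t)$ be the total $a$-sizes of the first and of the second members in the window at position $t$.

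List the pairs of the window by increasing $a$-rank. Each member of the $w$th pair is no larger than the opposite member of the $(w+u)$th pair. The members of the first $u$ pairs have size at least $\mu_h$. Thus, for $1\le t<t+u\le K$,

$$A'_h(t+u)\ge A_h(t)+u\mu_h,\qquad A_h(t+u)\ge A'_h(t)+u\mu_h.\tag{13}$$

Now reverse the numbering of the positions in each ladder with $\eta_h=-1$. For $\mathbf t\in\{1,\dots,K\}^E$, define

$$\varphi(\mathbf t)=\sum_h\eta_hA_h(t_h),\qquad\psi(\mathbf t)=\sum_h\eta_hA'_h(t_h).$$

Apply the first inequality of (13) when $\eta_h=1$ and the second when $\eta_h=-1$. Whenever $u\ge1$ and both points lie in the grid, we obtain

$$\psi(\mathbf t+u\mathbf 1)\ge\varphi(\mathbf t)+ub_r.\tag{14}$$

By construction,

$$\lambda_r(x^+)-\lambda_r(x)=\delta_r+\varphi(\mathbf t),\qquad\lambda_r(x^-)-\lambda_r(x)=\delta_r-\psi(\mathbf t).$$

Call $\mathbf t$ *bad* if both quantities are positive. If $\mathbf t$ and $\mathbf t+u\mathbf 1$ are both bad, then (14) gives

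$$-\delta_r+ub_r<\psi(\mathbf t+u\mathbf 1)<\delta_r.$$

By (12), this implies $ub_r<6m\,b_r$, so $b_r>0$ and $u<6m$. Each line of direction $\mathbf 1$ therefore contains at most $6m$ bad points.

At most $EK^{E-1}$ such lines meet the grid, since the first grid point on a line has a coordinate equal to 1. Hence (b) fails for load $r$ with probability at most $6mE/K\le18m^2/K$. It fails for some load with probability at most $54m^3/K<1$, so some choice of windows satisfies (b) for all loads. □

It remains to express the choice of a certificate by linear constraints. There are fewer than $m^2$ stages, each with $O(K^2)$ cuts and $O(K^4)$ cells. A certificate can thus be encoded by $O(m^{14}+m^8\log|L|)$ bits.

From these bits, one can compute in polynomial time the indicator $B_{jl}$ of the admissible arcs, with $B=0$ if the bits do not encode a valid certificate. Hence one can construct, in polynomial time, a circuit of NOT and AND gates that computes $B$. We use the standard linear simulation of circuits (see [14]). A NOT gate is written $y=1-y_1$, and an AND gate is written

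$$0\le y,\qquad y\le y_1,\qquad y\le y_2,\qquad y\ge y_1+y_2-1.$$

When the inputs are binary, these constraints force the correct values on the continuous gate variables.

The model $M_{\rm cert}$ is $M_{\rm str}$ with $X$ continuous, together with the binary certificate bits, the gate constraints, and

$$\sum_iX_{ijl}\le B_{jl},\quad\forall j,l.$$

Its size is polynomial in the size of the instance.

**Proposition 13.** *For every instance,*

$$Z(DES(M_{\rm str}))\le Z(M_{\rm cert})\le Z^*\le\tfrac32Z(M_{\rm cert}),$$

*and the factor $3/2$ is attained. For fixed $m$, both $Z(M_{\rm cert})$ and a feasible solution to $M_{\rm path}$ of cost at most $\frac32Z(M_{\rm cert})$ can be computed in polynomial time.*

**Proof.** (1) *Inequalities.* The first is immediate. The second follows by applying Lemma 11 to a proper optimal solution.

For the third, take an optimal solution to $M_{\rm cert}$ and put $x_{jl}=\sum_iX_{ijl}$. Since $W$ is binary, (4) and (6) give $X_{ijl}=W_{ij}x_{jl}$. The nontrivial left-hand sides in (7) are therefore loads. There is one for each satellite, one for each arc with $W_{ij}=1$, and one for each depot incident to such an arc. This makes at most $3m$ loads.

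Apply Lemma 12. For each sign, keep $Y$ and $W$ and set $X_{ijl}=W_{ij}x^\pm_{jl}$. Double a module variable if its load has increased, and keep it otherwise. By part (a), both solutions are feasible for $M_{\rm path}$; constraint (5) follows from (3) and (6) for integer solutions. By part (b), each module variable is doubled in at most one of them.

Together, the two solutions pay twice the depot fixed costs, at most three times the module costs, and at most $3c(x)$. The cheaper one costs at most $\frac32Z(M_{\rm cert})$.

(2) *Tightness.* Take one depot and two satellites, with $e_{ij}=1$ on both arcs and all other costs zero. Each satellite has a private customer with $n_l=v_l=1$. Another $2t+1$ customers, with $n_l=v_l=2$, are adjacent to both satellites, where $t=N+4K$. Let $R=2t+2$.

The total volume is $2R$. In an integer solution, both satellite volumes are odd while $R$ is even, so $Z^*=3$.

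Use identical rankings. Attach to each satellite its private customer and $N$ shared customers as anchors. Form the two ladders from consecutive shared non-anchors, and set both thresholds to $|L|$. This certificate is valid, and the one remaining customer has two admissible arcs. Splitting it equally puts volume $R$ at each satellite, so $Z(M_{\rm cert})\le2$.

(3) *Running time.* For fixed $m$, there are polynomially many certificates and at most $(|D|+1)^m$ choices of $W$. Given these, open only the depots required by $W$, and set the module variables of the other depots and arcs to zero. At most $3m$ integer variables remain, so Lenstra's algorithm [15] solves the resulting mixed-integer program in polynomial time. The rounding requires one LP and an enumeration of at most $K^{6m}$ choices of windows. □

## 7. Limits on the worst-case ratios

The first two limits follow from standard reductions. A reduction from Partition is used in a similar way for buy-at-bulk location on trees in [16].

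**Proposition 14.** *Suppose that P ≠ NP.*

*(a) No lower bound computable in polynomial time has ratio less than $3/2$ on instances with one depot and two satellites. The same limit holds for polynomial-time approximation algorithms.*

*(b) There is a constant $\gamma$ such that, for all sufficiently large $k$, every mixed-integer relaxation that is constructible in polynomial time, and whose only integer variables are the binary variables $Y$, has ratio at least $\ln k-\gamma\ln\ln k$ on instances of order $k$.*

**Proof.** (a) Partition asks whether given positive integers of sum $2b$ have a subset of sum $b$. It is NP-complete [17]. Create one customer for each integer, with that volume, adjacent to both satellites. Add a private customer of volume 1 at each satellite. Set $R=b+1$ and $e_{ij}=1$ on both arcs, with all other costs zero. Then $Z^*=2$ if the answer is yes, and $Z^*\ge3$ otherwise. Any ratio below $3/2$ distinguishes the two cases.

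(b) Trevisan [18] proved that, for some $\gamma$ and all sufficiently large $k$, it is NP-hard to approximate within $\ln k-\gamma\ln\ln k$ the minimum size of a cover by sets of at most $k$ elements. Use one depot, one satellite per set, and one customer per element, adjacent to the sets that contain it. Let $n_l=v_l=e_{ij}=1$ and $P=Q=R=k$, with all other costs zero. This instance has order $k$, and $Z^*$ is the minimum size of a cover. With one depot, the relaxation is solved by two LPs, hence in polynomial time. □

The third limit needs no complexity assumption. It shows that the ratio 2 of Proposition 5 cannot be improved by adding $2^{o(|L|)}$ cost-independent inequalities in the variables of $M_{\rm path}$.

**Proposition 15.** *Let $s\ge2$ and $R\ge s+2$ be integers, and let $P=Q=R$. Consider the complete network with one depot, two satellites and $2R$ customers, each with $n_l=v_l=1$. Add to $M_{\rm path}$ fewer than*

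$$\binom{2R}{R+1}\Big/(2R)^{s-1}$$

*linear inequalities satisfied by all proper solutions. Then there are costs for which $Z^*=2$ and the binary relaxation has value at most $1+1/s$.*

**Proof.** Number the satellites 1 and 2, and omit the depot index. For $\emptyset\ne A\subsetneq L$, let $\xi(A,h)$ be the point that sends $A$ through satellite 1 and the other customers through satellite 2. In this point, $Y$ and both $W_j$ equal 1, $H_1=h$, and all other module variables equal 2. It is a proper solution whenever $h$ is an integer with $h\ge|A|/R$.

At these points, an added inequality takes the form

$$\alpha h\ge\beta_0+\sum_{l\in A}\beta_l.$$

Since $h$ can be arbitrarily large, $\alpha\ge0$. If $\alpha=0$, every point $\xi(A,h)$ satisfies the inequality. Otherwise, scale it so that $\alpha=1$, and let $G=\{l:\beta_l>1/s\}$.

Suppose that the inequality cuts off $\xi(A,1+1/s)$, where $|A|=R+1$. For each $l\in A$, the point $\xi(A\setminus\{l\},1)$ is proper, so $A\subseteq G$. If $G\setminus A$ had $s$ elements, adding them to $A$ would give a set $A'\ne L$ with right-hand side greater than 2. This is impossible, since $\xi(A',2)$ is proper. Thus $|G|\le R+s$, and the inequality cuts off at most $\binom{R+s}{s-1}\le(2R)^{s-1}$ points of this form.

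Some $\xi(A,1+1/s)$ with $|A|=R+1$ therefore survives all the added inequalities. It satisfies (7), because $s\le R$. Set $e_1=1$, $c_{2l}=2$ for $l\in A$, and $c_{1l}=2$ for $l\notin A$, with all other costs zero. The surviving point costs $1+1/s$, whereas $Z^*=2$. □

## 8. Summary of bound relationships

**Theorem 16.** *For every instance,*

$$\begin{aligned}Z(M_{\rm path})&\ge Z(M_{\rm cert})\\&\ge Z(DES(M_{\rm str}))\\&\ge Z(DEP(M_{\rm str}))\\&\ge Z^+_{\rm splp}\\&\ge Z(M_{\rm splp}).\end{aligned}$$

*Each of the four intermediate bounds dominates $Z(M_{\rm splp})$, and hence the bound of every LP or binary relaxation in (1). The ratios are as follows.*

| Bound | Integer variables | Instances | Ratio |
|---|---|---|---|
| $Z(M_{\rm splp})$ | $Y$ | order $k$ | exactly $k$ |
| $Z^+_{\rm splp}$ | $Y$, in two SPLPs | order $k$ | at most $\frac{13}5+\frac85\ln(k+1)$ |
| $Z(DEP(M_{\rm str}))$ | $Y$ | order $k$ | at most $2+\ln k$ |
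| $Z(DES(M_{\rm str}))$ | $Y,W$ | all | exactly 2 |
| $Z(M_{\rm cert})$ | $Y,W,U,T,H$ and $O(m^{14}+m^8\log\lvert L\rvert)$ bits | all | exactly $3/2$ |

*For every fixed $m\ge2$, $Z(M_{\rm cert})$ is computable in polynomial time, and no polynomial-time lower bound has a smaller ratio unless P = NP. The ratios of the depot and design relaxations are optimal in the senses of Propositions 14(b) and 15, respectively.*

**Proof.** The first two inequalities are in Proposition 13. The third and fifth hold by definition, and the fourth is in Proposition 7. On the instance of Proposition 3, all four new bounds equal 1 while $Z(M_{\rm splp})=1/k$, which proves dominance.

The rows of the table are Propositions 3, 7, 6, 5 and 13, in that order. The final statements follow from Propositions 13–15, after adding unused satellites in Proposition 14(a) when $m>2$. □

## 9. Conclusion

We have extended the hierarchy of Gendron and Semet at the inequality where it loses the most. With the depot variables alone, the worst-case ratio falls from $k$ to at most $2+\ln k$. With all design variables, it falls to 2. With integer module variables and a certificate of length logarithmic in the number of customers, it falls to $3/2$.

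The first three bounds can be computed with standard solvers, although we have not tested them on the instances of [1]. The fourth is of theoretical interest only, because the length of its certificate is a polynomial of high degree in the number of satellites. The hardness result that matches it uses demands encoded in binary.

Two questions remain open. The first is whether much shorter certificates exist. The second is the best ratio attainable by a relaxation, constructible in polynomial time, whose number of integer variables does not depend on the customers at all. Unless P = NP, Propositions 5 and 14(a), together with Lenstra's algorithm, place it between $3/2$ and 2.
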